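# WHEN HOMOGENEITY CONSTRAINTS CAN BE REPLACED BY INDEPENDENCE CONSTRAINTS IN NOISY TWO-CLASS CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

UDC 519.2

*For two-class problems with independent noise, we determine which transitive symmetric constraints can be replaced by admissible functional constraints with asymptotically no loss of accuracy. For a full wreath product with $m$ blocks, processing the blocks separately raises the optimal quadratic risk by $O(1/\sqrt{\log m})$, whatever the block size and the two distributions. In the worst case this order is exact.*

This paper examines how far the relationship between symmetric and functional constraints persists when the data are noisy. Both kinds of constraints come from Rudakov's theory [1, 2], developed within Zhuravlev's algebraic approach to classification [3].

An algorithm receives data at the $n$ positions of a set $S$ and returns a decision at each position. A symmetric (homogeneity) constraint requires it to commute with a permutation group $\sigma$ on $S$. A functional signature $\varphi$ assigns to each position $s$ a type and an ordered tuple $S_s\subseteq S$. It requires the decision at $s$ to be computed from the data in $S_s$ by a function that depends only on the type. The permutations that preserve types and carry tuples to tuples in order form the group $\sigma_\varphi$. Of the admissibility conditions for $\varphi$ we need two: $s\in S_s$, and $t\in S_s$ implies $S_t\subseteq S_s$.

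Rudakov [2] proved that the functional algorithms are all $\sigma$-homogeneous exactly when $\sigma\le\sigma_\varphi$. He also found the condition for Γ-completeness, under which, informally, they suffice for problems posed with the group $\sigma_\varphi$. Under this condition, Zorin [4] described the signatures that share a group. These results concern exact data. With noise, positions outside a tuple may carry information about the classes inside it, and ignoring them has a cost.

For the full symmetric group, this cost is the gap between the best simple and the best permutation-invariant rule in compound decision theory. It was studied by Hannan and Robbins [5] and by Greenshtein and Ritov [6]. Han and Niles-Weed [7] bounded it for general families of distributions, and Liang and Han [8] sharpened the bounds for Gaussian and Poisson families. These estimates deteriorate as the family becomes richer. The bound of [7] is exponential in the $\chi^2$-capacity of the family, and for a tuple of length $b$ this capacity can itself be exponential in $b$.

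We treat two classes and noise that is independent across positions. Theorem 1 bounds the cost for the group $H\wr S_m$ in terms of $m$ alone. Theorem 2 gives a complete answer for a transitive group $\sigma\le\sigma_\varphi$ and an admissible signature whose tuples form $m\ge2$ blocks: the cost tends to zero exactly when $m\to\infty$, $\sigma$ eventually contains the commutator subgroup of $\sigma_\varphi$, and $\log|\sigma_\varphi:\sigma|=o(m^2)$. Theorem 3 shows that, for transitive groups, a block structure is forced even if decisions may use arbitrary overlapping sets of at most $\sqrt n/\log^3 n$ positions.

Below, $c$ and $C$ are positive absolute constants, Ent is entropy, and $I$ is mutual information. Logarithms are natural unless a base is shown. Limits refer to sequences whose index is suppressed.

A *problem* consists of a labeling $\theta\in\{0,1\}^S$ and two probability densities $p_0,p_1$ on an arbitrary measure space. The data $X_s$ are independent and have densities $p_{\theta_s}$. An *algorithm* $f$ returns numbers $f_s(X)\in[0,1]$, the probabilities of answering 1. Its risks are
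$$R_\nu(f)=\frac1n\sum_s E|f_s(X)-\theta_s|^\nu,\qquad \nu=1,2.$$
Thus $R_1$ is the error probability and $R_2$ is the quadratic risk. A *system of windows* is a family of sets $V_s\ni s$ with $V_{g(s)}=g(V_s)$ for $g\in\sigma$. An algorithm is *local* if $f_s$ depends only on the data in $V_s$.

**Definition 1.** The *gap* of a problem is the least risk $R_\nu$ of a local $\sigma$-homogeneous algorithm minus the least risk $R_\nu$ of a $\sigma$-homogeneous algorithm. Both algorithms may be chosen for the given problem. The *cost of independence* $c_\nu(\sigma,V)$ is the supremum of the gap over all problems.

We use the standard Bayesian description of the two minima (cf. [6]). Choose $g\in\sigma$ uniformly and generate the data from the labeling $\vartheta_s=\theta_{g(s)}$. This does not change the risk of a homogeneous algorithm. The posterior probabilities
$$u_s=P(\vartheta_s=1\mid X),\qquad v_s=P(\vartheta_s=1\mid X_t,\ t\in V_s)$$
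are themselves homogeneous. Hence the gaps for $\nu=1$ and $\nu=2$ are the averages over $s$ of
$$E[\min(v_s,1-v_s)-\min(u_s,1-u_s)]\qquad\text{and}\qquad E(u_s-v_s)^2. \tag{1}$$
In particular, $c_1\le\sqrt{c_2}$.

Let $H$ be a permutation group on a set $B$ of size $b$, and let $S=\{1,\dots,m\}\times B$. The sets $\{i\}\times B$ are called *blocks*. The wreath product $W=H\wr S_m$ consists of the permutations
$$g(i,x)=(\pi(i),h_ix),\qquad \pi\in S_m,\quad h_i\in H.$$
For $m\ge2$, its commutator subgroup $W'$ consists of those $g$ for which $\pi$ is even and $h_1\cdots h_m\in H'$. When the windows are the blocks, we write $c_\nu(\sigma)$.

Suppose that $\varphi$ is admissible and $\sigma_\varphi$ is transitive. All tuples have the same length, so as sets they partition $S$. An element of $\sigma_\varphi$ that fixes $s$ fixes $S_s$ pointwise, and membership in $\sigma_\varphi$ is checked tuple by tuple (cf. Lemmas 1 and 2 of [4]). Therefore
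$$\sigma_\varphi=H\wr S_m,\quad\text{where $H$ is regular on $B$}. \tag{2}$$
For every transitive $\sigma\le\sigma_\varphi$, the functional algorithms are exactly the $\sigma$-homogeneous algorithms whose windows are the blocks.

We first show that a little additional information cannot help much in classifying a long noisy tuple. Put
$$p_t=tp_1+(1-t)p_0,\qquad D=p_1-p_0,\qquad \beta=\frac12\int\frac{D^2}{p_0+p_1}\in[0,1].$$
For $\beta<1$, the function $q=2p_0p_1/((1-\beta)(p_0+p_1))$ is a probability density. Direct calculation gives
$$\min(p_0,p_1)\le(1-\beta)q\le2\min(p_0,p_1),\qquad \sum_{j=0,1}\int\frac{(q-p_j)^2}{p_j}=\frac{2\beta}{1-\beta}. \tag{3}$$

The next lemma differentiates information with respect to the noise, as is done in [9, 10]. The decorrelation estimates of [9] require a small random perturbation of the observations. Here we need an estimate for the given densities.

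**LEMMA 1.** Let a random variable $J$ with finitely many values determine $\vartheta\in\{0,1\}^b$. Given $J$, let $U,X_1,\dots,X_b$ be independent, with $X_i$ of density $p_{\vartheta_i}$, and let $\beta>0$. Put
$$\iota=\log\frac{P(J\mid X,U)}{P(J\mid X)},\qquad \Delta=\frac1b\sum_iE\big(E[\vartheta_i\mid X,U]-E[\vartheta_i\mid X]\big)^2.$$
Then

1) $\Delta\le6\sqrt{E\iota^2/(b\beta)}$;

2) $\Delta\to0$ whenever $b\beta\to\infty$ and $E\iota=o(\sqrt{b\beta})$.

**Proof.** The estimate $p_1(X_i)/(p_0(X_i)+p_1(X_i))$ has quadratic risk at most $(1-\beta)/2$. Thus $\Delta\le(1-\beta)/2$, and we may assume $\beta<1$.

1\. Fix $i$ and let $X_{-i}$ denote the other observations. Put $a=P(\vartheta_i=1\mid X_{-i})$ and $a'=P(\vartheta_i=1\mid X_{-i},U)$, so that $E[a'\mid X_{-i}]=a$. For a nonnegative function $F$ on $(0,1)$ write
$$[F]_i=E\int_a^{a'}(a'-t)F(t)\,dt.$$
This expression is monotone in $F$. If $a$ is 0 or 1, then $a'=a$ and there is no contribution.

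The least quadratic risk for one observation and prior probability $t$ is $M(t)=\int t(1-t)p_0p_1/p_t$. By Taylor's formula, the $i$th term of $b\Delta$ equals $E[M(a)-M(a')]=[-M'']_i$. Since $\min(p_0,p_1)\le p_t$ and $\max(p_0,p_1)\le p_t+|D|$,
$$-M''(t)=2\int\frac{p_0^2p_1^2}{p_t^3}\le4\int\min(p_0,p_1)\Big(1+\frac{D^2}{p_t^2}\Big). \tag{4}$$
Put $\Psi(t)=\int(D^2/p_t+qD^2/p_t^2)$. Using (3) and $\int D^2/p_t\ge2\beta$, we obtain $-M''\le4(1-\beta)\Psi/\beta$.

The variables $\xi_i=q(X_i)/p_{\vartheta_i}(X_i)-1$ are bounded. Given $(J,U)$, they are independent and have mean zero. Define $\iota_{-i}$ as $\iota$, with $X_{-i}$ in place of $X$. Both are integrable, and Bayes' formula gives $\iota=\iota_{-i}-\log(p_{a'}(X_i)/p_a(X_i))$. Since $E\iota_{-i}\xi_i=0$,
$$E\iota\xi_i=E\int(p_{a'}-q)\log\frac{p_{a'}}{p_a}=[\Psi]_i.$$
The last equality is Taylor's formula in $a'$ at $a$, whose linear term has conditional mean zero. Consequently
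$$b\Delta\le\frac{4(1-\beta)}{\beta}\,E\Big[\iota\sum_i\xi_i\Big].$$
By (3), $E(\sum_i\xi_i)^2\le2b\beta/(1-\beta)$. The Cauchy–Schwarz inequality proves assertion 1.

2\. Let $0<\eta\le(1-\beta)/2$. By (3), the functions $p_j^+=(p_j-\eta q)/(1-\eta)$ are densities. Let $X^+$ be data generated with them. We may obtain $X$ from $X^+$ by replacing each coordinate, independently with probability $\eta$, by a sample from $q$.

For $0\le\tau\le\eta$, let $X^\tau$ be $X^+$ with each coordinate independently erased with probability $\tau$. Each of $X^+,X^\tau,X^\eta,X$ can be simulated from the preceding one. Write $e(\cdot)$ for the least average quadratic risk attainable from the indicated data. Formula (3) and Pinsker's inequality bound the total variation distance between $(J,X)$ and $(J,X^+)$ by $2\eta\sqrt{b\beta/(1-\beta)}$. Hence
$$\Delta=e(X)-e(X,U)\le2\eta\sqrt{\frac{b\beta}{1-\beta}}+e(X^\tau)-e(X^\tau,U). \tag{5}$$

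Now define $a,a'$ using $X^\tau_{-i}$, and put $F(t)=\int(p_1^+-p_0^+)^2/p_t^+\ge2\beta$. By (4), the function $M$ for $p_0^+,p_1^+$ satisfies $-M''\le4(1+F)\le6F/\beta$. For an erased coordinate, $-M''=2\le6F/\beta$. Also $[F]_i=I(X_i^+;U\mid X^\tau_{-i})$. Therefore
$$e(X^\tau)-e(X^\tau,U)\le\frac6{b\beta}\sum_iI(X_i^+;U\mid X_{-i}^\tau)=-\frac6{b\beta}\,\frac{d}{d\tau}I(X^\tau;U).$$
We have $I(X^+;U)-I(X^\eta;U)\le I(J;U)-I(X;U)=E\iota$. Averaging (5) over $\tau\in[0,\eta]$ gives
$$\Delta\le2\eta\sqrt{\frac{b\beta}{1-\beta}}+\frac{6E\iota}{\eta b\beta}.$$
On a subsequence with $\beta\to1$ we already know that $\Delta\to0$. On a subsequence with $\beta$ bounded away from 1, take $\eta=\varepsilon/\sqrt{b\beta}$, pass to the limit, and let $\varepsilon\to0$. Q.E.D.

We next estimate the information that the other blocks supply. Let $m\ge4$, $W'\le\sigma\le W$, and let $g$ be uniform in $\sigma$. The pair $J_i=(\pi(i),h_i)$ is uniform on $\{1,\dots,m\}\times H$ and determines the labels in block $i$. Denote the data in that block by $Y_i$, and put
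$$Y=(Y_1,\dots,Y_m),\qquad \iota_i=\log\frac{P(J_i\mid Y)}{P(J_i\mid Y_i)}.$$
All $\iota_i$ have the same distribution. By (1), the quadratic gap is the number $\Delta$ of Lemma 1 for $J=J_1$, $X=Y_1$, and $U=(Y_2,\dots,Y_m)$.

**LEMMA 2.** If $\sigma=W$, then $E\iota_1^2\le34$.

**Proof.** Fix $t>0$ and put
$$\Lambda_i(y)=\{j:\ P(J_i=j\mid Y=y)>e^tP(J_i=j\mid Y_i=y_i)\}.$$
Where a conditional distribution is undefined, choose any probability distribution. The set $\Lambda_i(y)$ has mass at most $e^{-t}$ under $P(J_i=\cdot\mid Y_i=y_i)$.

Fix a set $T$ of $k$ indices. Consider an auxiliary model in which the $J_i$, $i\notin T$, keep their joint distribution, while the $J_i$, $i\in T$, are uniform and independent of everything else. The data are generated as before. The true distribution is at most $m^k/k!$ times the auxiliary one. In the auxiliary model, given $Y$, the $J_i$ with $i\in T$ are independent with distributions $P(J_i=\cdot\mid Y_i)$. Hence in the true model
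$$P(J_i\in\Lambda_i(Y)\text{ for all }i\in T)\le m^ke^{-tk}/k!.$$

Let $N$ be the number of indices with $\iota_i>t$, and put $z=me^{-t/2}$. We obtain
$$E(N-k+1)_+^k\le E[N(N-1)\cdots(N-k+1)]\le z^{2k}/k!.$$
Thus $EN\le k-1+ez^2/k$. For $k=\lceil z\rceil$ this is at most $4z$, so $P(\iota_1>t)\le4e^{-t/2}$. Since $Ee^{-\iota_1}\le1$, we also have $P(\iota_1<-t)\le e^{-t}$. Integration gives $E\iota_1^2\le32+2$. Q.E.D.

The following proof reveals a permutation one value at a time, as in Radhakrishnan's proof of Bregman's theorem [11].

**LEMMA 3.** Let $m\ge4$, $W'\le\sigma\le W$, and $\kappa=\min(\log|W:\sigma|,\,b\beta)$. Then

1) $E\iota_1\le2+2\kappa/m$;

2) if $b\beta\le\frac12\log m$, the quadratic gap is at most $Cm^{-1/16}$.

**Proof.** 1. Put $J'=(J_2,\dots,J_m)$ and
$$I_k=\operatorname{Ent}(J_k\mid Y_k)-\operatorname{Ent}(J_k\mid Y,J_{k+1},\dots,J_m).$$
Conditioning reduces entropy, so $I_k\ge E\iota_1$. The $Y_k$ are independent given $J'$, and the chain rule gives
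$$\sum_{k=2}^mI_k\le(m-1)\log(m|H|)-\operatorname{Ent}(J')+I(J';Y_1). \tag{6}$$
Since $I(J';Y_1)\le I(J';J_1)$, the right side is at most $\log(m^m/m!)+\log|W:\sigma|$.

For a second estimate, let $\rho$ be the product of $b$ copies of $(p_0+p_1)/2$. We have $\int2p_j^2/(p_0+p_1)=1+\beta$. By convexity, every mixture $f$ of products of $b$ densities from $\{p_0,p_1\}$ satisfies
$$\int f^2/\rho\le(1+\beta)^b\le e^{b\beta}. \tag{7}$$
Hence $I(J';Y_1)\le I(J_1;Y_1)\le b\beta$. Moreover, $J'$ is uniform on a set of at least $m!|H|^{m-1}/2$ elements. Substitute these bounds in (6) and combine the two estimates:
$$\sum_{k=2}^mI_k\le\log\frac{m^m}{m!}+\kappa\le m+\kappa. \tag{8}$$
This proves assertion 1.

2\. We may assume that $m$ is large. Let $f_j$ be the density of $Y_1$ given $\pi(1)=j$, let $\bar f$ be the average of the $f_j$, and put $s_j=f_j/(m\bar f)\le1$. The Cauchy–Schwarz inequality and (7) give
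$$\alpha:=Es_{\pi(1)}(Y_1)\le E\sqrt{s_{\pi(1)}(Y_1)}\le\Big(\frac1m\,E\frac{f_{\pi(1)}}{\rho}(Y_1)\cdot E\frac{\rho}{\bar f}(Y_1)\Big)^{1/2}\le m^{-1/4}.$$

The variables $J_{k+1},\dots,J_m$ determine $T_k=\{\pi(1),\dots,\pi(k)\}$. Restrict $P(J_k=\cdot\mid Y_k)$ to $T_k\times H$ and normalize it. Its cross-entropy bounds the second entropy in $I_k$ from above. Given $(J_k,Y_k)$, each $\pi(i)$ with $i\ne k$ is uniform on the other $m-1$ values. Jensen's inequality therefore yields
$$I_k\ge-\log E\sum_{j\in T_k}s_j(Y_k)\ge-\log\Big(\alpha+\frac km\Big)\ge\log\frac mk-\sqrt{\frac{\alpha m}{k}}.$$
Put $\ell=\lceil m^{15/16}\rceil$ and subtract these inequalities for $2\le k\le m-\ell$ from the first inequality in (8). We obtain
$$\ell\,E\iota_1\le\log m+\kappa+\ell\log\frac m{m-\ell}+2m\sqrt\alpha.$$
Thus $E\iota_1\le Cm^{-1/16}$. By Pinsker's inequality, the quadratic gap is at most $E\iota_1/2$. Q.E.D.

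Our lower bounds use *erasure problems*. In such a problem each position is independently *open* with probability $p$, in which case its label is observed. Otherwise it is *blank*.

**Example 1.** Let $H$ be trivial, $k=\lfloor\log_2m\rfloor$, $b=2k$, and $p=1/2$. Choose the patterns $\theta_1,\dots,\theta_m\in\{0,1\}^b$ of the blocks independently and uniformly. By homogeneity we may take $g$ to be the identity. Consider the following events in succession.

a) Block 1 has exactly $k$ open positions. The probability is at least $c/\sqrt k$.

b) Exactly one other pattern $\theta_j$ agrees with $\theta_1$ there, and it differs from $\theta_1$ in at least $k/4$ positions. The conditional probability is at least $c$.

c) Block $j$ has at least $k+2$ open positions, and no other pattern agrees with $\theta_j$ on them. The first requirement has probability $1/2-o(1)$. Given it, $\theta_1$ agrees with probability $o(1)$, and some further pattern agrees with probability at most $m2^{-k-2}/(1-2^{-k})\le1/2+o(1)$.

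If all three events occur, block 1 alone leaves two equally probable patterns, while the whole sample excludes one of them. Then $v_s=1/2$ and $u_s\in\{0,1\}$ at no fewer than $b/8$ positions of block 1.

In the first expression in (1), the integrand has nonnegative conditional mean given the data of the block, and it is itself nonnegative when $v_s=1/2$. Thus both gaps, averaged over $\theta$, are at least $c/\sqrt{\log m}$ for large $m$.

**THEOREM 1.** For every permutation group $H$ of any degree and every $m\ge2$, the costs of independence in two-class problems satisfy
$$c_2(H\wr S_m)\le C(\log m)^{-1/2},\qquad c_1(H\wr S_m)\le C(\log m)^{-1/4}.$$
For every large $m$ there is an $H$ for which both costs are at least $c(\log m)^{-1/2}$.

**Proof.** We may assume $m\ge4$. If $b\beta\le\frac12\log m$, apply assertion 2 of Lemma 3. Otherwise apply Lemma 2 and assertion 1 of Lemma 1. The lower bound is Example 1. Q.E.D.

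The groups studied in [4] are direct products of wreath products. Under the uniform distribution the factors are independent, so Theorem 1 applies to each factor with at least two blocks. A factor with one block has zero cost.

**Example 2.** Theorem 1 fails for three classes. Let $H$ be trivial, $b=2k$, and $m=2^{k+1}$. The patterns are all words in $\{0,2\}^k$ followed by a tail of $k$ zeros or $k$ ones. Class 2 is always recognized, while classes 0 and 1 are open with probability $1/k$. Each block reveals its word and hence its partner, the block with the same word and the opposite tail. With probability tending to $e^{-1}(1-e^{-1})$, its own tail is blank and the partner's is not. The gap therefore does not tend to zero.

We turn to the converse, and assume from now on that $\sigma$ is transitive.

**Definition 2.** A *quotient* is a $\sigma$-invariant partition $\Omega$ of $S$ into $k\ge2$ parts, called *cells*. The group induced on the cells is denoted by $\sigma^\Omega$. A labeling is *balanced* on $\Omega$ if it equals 1 on $\lfloor k/2\rfloor$ cells and 0 on the others.

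The next lemma adapts two standard tools of coding theory, the area argument (see [10]) and random coding.

**LEMMA 4.** Let $\theta$ be constant on the $k$ cells of a quotient $\Omega$.

1) In the erasure problem, the least error probability of a homogeneous algorithm is at most $\log_2|\sigma^\Omega|/(pn)$.

2) Let the labels of the cells under $\theta$ be independent fair bits, and fix $N$ distinct cells. The least error probability in predicting $\vartheta$ on one of them from $\theta$ and the values of $\vartheta$ on the others, averaged over $\theta$, is at least $1/2-\sqrt{N^22^N/k}$.

**Proof.** 1. Call a cell open if it contains an open position. This has probability $p'=1-(1-p)^{n/k}$. Let $\varepsilon$ be the entropy in bits of the label of a cell given the data in the other cells. By transitivity, $\varepsilon$ is the same for all cells. The chain rule for the labels of the open cells gives $kp'\varepsilon\le\log_2|\sigma^\Omega|$. The error probability is at most $(1-p')\varepsilon$, and $p'/(1-p')\ge pn/k$.

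2\. Two independent uniform elements of $\sigma$ send the given cells to intersecting sets with probability at most $N^2/k$. If the sets are disjoint, the two vectors of labels coincide with probability $2^{-N}$ over $\theta$. Hence the mean $\chi^2$-divergence of the distribution of the $N$ labels from the uniform distribution is at most $N^22^N/k$. Its square root bounds the mean total variation distance. Under the uniform distribution the error probability is $1/2$. Q.E.D.

**LEMMA 5.** Let $\sigma$ permute blocks $B_1,\dots,B_m$ that partition $S$, where $m\ge5$. Suppose that the pointwise stabilizer of any two blocks permutes the other blocks transitively. Then either $\sigma$ is transitive on ordered pairs of positions from different blocks, or it has a quotient in which every cell meets every block.

**Proof.** The pointwise stabilizer $L_j$ of $B_j$ is transitive on the other blocks. For $i\ne j$, consider the group induced on $B_i$ by those elements of $L_j$ that preserve $B_i$. Conjugation by $L_i$ shows that this group does not depend on $j$. Call its orbits *pieces*. The pieces of all blocks form an invariant partition of $S$.

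If every block is one piece, then $L_j$ is transitive on $S\setminus B_j$, and the first alternative holds. Otherwise every block has at least two pieces. An orbit of $L_j$ on the pieces outside $B_j$ contains exactly one piece of each other block. Thus $L_j$ matches the pieces of $B_i$ with those of $B_{i'}$ whenever $j\notin\{i,i'\}$.

This matching does not depend on $j$, because $L_j\cap L_{j'}$ is transitive on the remaining blocks. Any three blocks can be matched using a single $L_j$. The matchings therefore define an invariant equivalence relation on pieces, and its classes give the required cells. Q.E.D.

**LEMMA 6.** Let $H$ be regular and $m\ge7$. Suppose that a transitive group $\sigma\le W$ induces $A_m$ or $S_m$ on the blocks and is generated by its point stabilizers. Then $\sigma\ge W'$.

**Proof.** Put $K=\sigma\cap H^m$. For a factor group $Q$ of $H$, the image $\bar\sigma$ of $\sigma$ in $Q\wr S_m$ satisfies the same hypotheses. The image of $K$ is $\bar K=\bar\sigma\cap Q^m$.

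1\. If $Q$ is abelian and $\bar K$ projects onto $Q^2$ on two coordinates, then $\bar K$ contains all vectors with zero sum. Indeed, $\bar K$ is invariant under even permutations of the coordinates. Given $\alpha\in Q$, take $x\in\bar K$ with $x_1-x_2=\alpha$. Subtracting a cyclic rearrangement on $\{1,2,3\}$ gives a vector supported there with first coordinate $\alpha$. Doing the same to this vector on $\{1,4,5\}$ leaves only the entries $\alpha$ and $-\alpha$.

2\. Let $t\ge0$ be the largest number such that $K$ projects onto $H^t$ on some, and hence every, set of $t$ coordinates. We claim that $t\ge m-1$.

Suppose not, and let $P$ be the projection of $K$ on the first $t+1$ coordinates. The intersections of $P$ with the factors are normal in $H$. For $t\ge1$ this holds because $P$ projects onto each factor; for $t=0$ it holds because the stabilizer of a block induces $H$ on it. Conjugation in $\sigma$ shows that these intersections are the same subgroup $N$. Since $|P|=|H|^t|N|$, we have $N\ne H$. Put $Q=H/N$. In $\bar K$, any $t$ coordinates can be prescribed freely and determine all the others.

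Let $t\ge2$. For $x,y\in Q$, the image of $P$ contains elements of the forms $(x,1,*,1,\dots,1)$ and $(y,*,1,\dots,1)$. Their commutator is $([x,y],1,\dots,1)$, so $[x,y]=1$. Thus $Q$ is abelian. By part 1, $\bar K$ projects onto $Q^{t+1}$, a contradiction.

Let $t=1$. Then $\bar K\cong Q$ acts faithfully on each block. A point stabilizer fixes its block pointwise and hence centralizes $\bar K$. So $\bar K$ is central in $\bar\sigma$.

Let $t=0$. Then $\bar K$ is trivial and the stabilizer of a block in $\bar\sigma$ is $A_{m-1}$ or $S_{m-1}$. A point stabilizer is a nontrivial normal subgroup of it with factor group $Q$, so $|Q|=2$.

In the last two cases, $Q$ is abelian and $\bar K$ consists of constant vectors. For an element preserving blocks $i$ and $j$, the difference $h_i-h_j$ therefore depends only on $\pi$, and does so homomorphically. It vanishes for even $\pi$, since $A_{m-2}$ is perfect. If odd $\pi$ occur, it has on them a value $\alpha$, which by conjugation does not depend on $(i,j)$. A transposition fixing three blocks gives $\alpha=\alpha+\alpha$, so $\alpha=0$.

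Thus a point stabilizer acts trivially on every block that it preserves, and the first alternative of Lemma 5 fails for $\bar\sigma$. The hypothesis of that lemma holds, since the pointwise stabilizer of two blocks contains the commutator subgroup of the group preserving each of them. We obtain a quotient whose cells meet every block. Every point stabilizer preserves each of these cells, so the point stabilizers cannot generate the transitive group $\bar\sigma$. This proves the claim.

3\. Since $t\ge m-1$, the commutators used in part 2 show that $K\ge(H')^m$. By part 1 with $Q=H/H'$, the group $K$ contains $K_0=\{(h_i):h_1\cdots h_m\in H'\}$. Finally, $\sigma/K_0$ is a subgroup of $(H/H')\times S_m$ whose projection contains $A_m$. Its commutator subgroup is $1\times A_m$, and hence $\sigma\ge W'$. Q.E.D.

We shall use the bounds of Babai [12] and Pyber [13]: a primitive group $G$ of degree $m$ that does not contain $A_m$ satisfies
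$$\log|G|\le C\sqrt m\log^2m. \tag{9}$$

**LEMMA 7.** Let $H$ be regular, $m\ge2$, and let $\sigma\le W$ be transitive. If $c_1(\sigma)\to0$, then $m\to\infty$ and eventually $\sigma\ge W'$.

**Proof.** 1. Choose $p$ so that a block is entirely blank with probability $1/2$. Then $pn\ge m/2$. Take a balanced labeling on a quotient whose cells are unions of blocks, and let $\mu\in[1/3,1/2]$ be its density. The least error probability of a local algorithm is $\mu/2$.

If a cell contains two or more blocks, reading the whole cell gives error probability at most $\mu/4$. Hence $\sigma$ is eventually primitive on the blocks.

Now let the cells be the blocks. When one block is blank and all others are open, counting determines its label. The gap is therefore at least $2^{-m}/3$, so $m\to\infty$. By Lemma 4, the gap is also at least $1/6-2\log_2|\sigma^\Omega|/m$. By (9), $\sigma$ eventually induces $A_m$ or $S_m$.

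2\. By Lemma 6, it remains to show that $\sigma$ is eventually generated by its point stabilizers. Otherwise, along a subsequence, they generate an intransitive normal subgroup. Its $k\ge2$ orbits form a quotient with $|\sigma^\Omega|=k$.

Choose $pn=\sqrt m\log k$. By Lemma 4, the least homogeneous error tends to zero for every labeling constant on the cells. The expected number of open positions in a block is $(\log k)/\sqrt m$.

If $\log k\le m^{1/4}$, a given block is blank with probability $1-o(1)$. For a balanced labeling, the local error is then at least $1/3-o(1)$.

If $\log k>m^{1/4}$, then with probability $1-o(1)$ the block of a given position has fewer than $\frac12\log k$ open positions. The cell of that position is open with probability at most $pn/k=o(1)$. By assertion 2 of Lemma 4, some labeling has local error at least $1/2-o(1)$.

Both cases contradict $c_1(\sigma)\to0$. Q.E.D.

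A subgroup between $W'$ and $W$ may impose a checksum on the blocks. The number of open positions in a block fluctuates by the square root of its mean, as in the second-order analysis of erasure codes [14]. We show that a sufficiently long checksum repairs all the resulting shortfalls at once.

**LEMMA 8.** Under the hypotheses of Lemma 7, $c_1(\sigma)\to0$ implies $\log|W:\sigma|=o(m^2)$.

**Proof.** We may assume $\sigma\ge W'$. Let $A$ be the factor group of $H/H'$ by the subgroup of all products $h_1\cdots h_m$ that occur in $\sigma$. Then $|W:\sigma|\le2|A|$. Suppose that $\log|A|\ge\varepsilon m^2$ along a subsequence, where $\varepsilon>0$ is fixed.

Identify $B$ with $H$. The map $H\to A$ gives a quotient with $k=m|A|$ cells, on which $\sigma$ acts by
$$(i,\alpha)\mapsto(\pi(i),\alpha+\alpha_i),\qquad \sum_i\alpha_i=0.$$
Put $R=\log_2k$. Then $R\ge\varepsilon m^2$ and $\log_2|A|=(1-o(1))R$.

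Label the cells by independent fair bits. Let $\gamma$ be a standard normal variable, fix $t>0$ with $E(\gamma-t)_+<\sqrt\varepsilon/8$, and choose $pb=R+t\sqrt R$. Since $b\ge|A|$, we have $p\to0$. Let $N_i$ be the number of open positions in block $i$. The variables $(N_i-R)/\sqrt R$ are independent, have bounded second moments, and tend in distribution to $t+\gamma$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\sum_i(R-N_i)_+\le m\sqrt{\varepsilon R}/4\le R/4. \tag{10}$$

With probability $1-o(1)$, the following two properties also hold:

a) no cell contains two open positions;

b) for every $i$ and $(j,\alpha)\ne(i,0)$, the map $(i,x)\mapsto(j,x+\alpha)$ sends at most two open cells to open cells.

Indeed, the expected number of open positions in a cell is at most $2R/|A|$, so a) fails with probability $O(mR^2/|A|)$. If b) fails, one such map joins two different unordered pairs of open cells. There are at most $m^2|A|^3$ such configurations of four cells and at most $m|A|^2$ of three cells. The probability of failure is $O(m^2R^4/|A|)=o(1)$.

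Consider the homogeneous algorithm that chooses uniformly an element of $\sigma^\Omega$ consistent with the data and returns the corresponding labeling. We may take the true element to be the identity. For another element, let $T$ be the set of $i$ with $(\pi(i),\alpha_i)\ne(i,0)$. By a) and b), this element sends at least $\sum_{i\in T}(N_i-2)$ open cells to distinct blank cells. It is therefore consistent with probability at most $\prod_{i\in T}2^{2-N_i}$ over the labeling.

Because $\sum\alpha_i=0$, at most $k^{|T|}/|A|$ elements have a given nonempty $T$. By (10), the expected number of wrong consistent elements is at most
$$\frac1{|A|}\prod_i\big(1+2^{R+2-N_i}\big)\le\frac{2^{3m+R/4}}{|A|}=o(1).$$
So the least homogeneous error, averaged over the labeling, tends to zero.

On the other hand, $N_1\le R-\sqrt R$ with probability tending to $P(\gamma>t+1)>0$. The cell of a given position of block 1 is blank with probability $1-o(1)$. By assertion 2 of Lemma 4, the least local error, averaged over the labeling, is at least $\frac12P(\gamma>t+1)-o(1)$. This contradicts $c_1(\sigma)\to0$. Q.E.D.

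The upper and lower estimates now combine into the following description.

**THEOREM 2.** Consider a sequence of admissible functional signatures $\varphi$ and transitive groups $\sigma\le\sigma_\varphi$, where the tuples of $\varphi$ form $m\ge2$ blocks. No restriction is placed on the length of the tuples. For two-class problems, the following assertions are equivalent:

1) $c_1(\sigma)\to0$;

2) $c_2(\sigma)\to0$;

3) $m\to\infty$, the group $\sigma$ eventually contains the commutator subgroup of $\sigma_\varphi$, and $\log|\sigma_\varphi:\sigma|=o(m^2)$.

**Proof.** Assertion 2 implies assertion 1. By (2) and Lemmas 7 and 8, assertion 1 implies assertion 3.

Assume assertion 3 and take any sequence of problems. For the terms with $b\beta\le\frac12\log m$, the quadratic gap tends to zero by Lemma 3. For the other terms, $b\beta\to\infty$. Since $\kappa\le\sqrt{b\beta\log|W:\sigma|}$, Lemma 3 gives
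$$\frac{E\iota_1}{\sqrt{b\beta}}\le\frac2{\sqrt{b\beta}}+\frac{2\sqrt{\log|W:\sigma|}}{m}\to0.$$
Assertion 2 of Lemma 1 shows that the gap tends to zero here as well. Q.E.D.

The case $m=1$ is omitted because its cost is zero. Theorem 2 also implies that there is an absolute constant $\delta>0$ such that $c_1(\sigma)\ge\delta$ for every admissible $\varphi$ and every transitive $\sigma\le\sigma_\varphi$ not containing the commutator subgroup of $\sigma_\varphi$.

**Example 3.** Let $\sigma$ permute $m\to\infty$ cycles of length $b$ arbitrarily and rotate them by amounts whose sum is zero modulo $b$. Take the cycles as tuples. Then $|\sigma_\varphi:\sigma|=b$, so the cost tends to zero exactly when $\log b=o(m^2)$.

Finally, we drop admissibility and allow the windows to overlap. Recall that a group is *2-closed* if it contains every permutation that preserves each of its orbits on ordered pairs. The group $\sigma_\varphi$ of any signature, admissible or not, is 2-closed, and so is the automorphism group of any graph.

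**THEOREM 3.** Let $\sigma$ be transitive of degree $n\to\infty$, and let $V$ be a system of windows of size $w\le\sqrt n/\log^3n$. Suppose that $c_1(\sigma,V)\to0$. Then for large $n$ there is an invariant partition of $S$ into $m\to\infty$ blocks such that

1) $\sigma$ induces $A_m$ or $S_m$ on the blocks;

2) $\sigma$ is transitive on ordered pairs of positions from different blocks;

3) each window $V_s$ contains a fraction $1-o(1)$ of the block of $s$.

If $\sigma$ is 2-closed, then $\sigma=H\wr S_m$, where $H$ is the group induced on a block.

**Proof.** For any quotient $\Omega$, take a balanced labeling and $p=1/(2w)$. A window is blank with probability at least $1/2$. Lemma 4 gives $c_1(\sigma,V)\ge1/6-2w\log_2|\sigma^\Omega|/n$. Thus, for large $n$, every quotient satisfies
$$\log|\sigma^\Omega|\ge c\sqrt n\log^3n. \tag{11}$$

Choose a quotient on which $\sigma$ is primitive, and take its $m$ cells as blocks. Assertion 1 follows from (9) and (11). Also $m\log m\ge c\sqrt n\log^3n$, so the block size satisfies $b\le\sqrt n<m-2$.

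The group preserving each of two blocks induces at least $A_{m-2}$ on the others. No subgroup of $S_b\times S_b$ has this composition factor, so the pointwise stabilizer of the two blocks also induces at least $A_{m-2}$. Lemma 5 applies. Its second alternative would give a quotient with at most $b$ cells, contrary to (11). This proves assertion 2.

Let $\alpha$ be the fraction in assertion 3. Take a balanced labeling on the blocks, with each block entirely blank with probability $1/2$. The least homogeneous error is at most $1/4$. The part of the block of $s$ inside $V_s$ is blank with probability $2^{-\alpha}$. In that event, even given the data in all other blocks, the posterior probability of label 1 is the proportion of ones among the unobserved labels. This proportion tends to $1/2$ in probability. The local error is therefore at least $2^{-\alpha}(1/2-o(1))$, which forces $\alpha\to1$.

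By assertion 2, every element of $H\wr S_m$ preserves the orbits of $\sigma$ on ordered pairs. This proves the last statement. Q.E.D.

Theorems 1 and 3 thus identify the full wreath products as the only transitive 2-closed groups for which windows of this size can be asymptotically sufficient. We have not obtained a converse for intransitive groups or for larger overlapping windows. For the error probability, the worst-case order in Theorem 1 remains undetermined between $(\log m)^{-1/2}$ and $(\log m)^{-1/4}$.

## LITERATURE CITED

1. K. V. Rudakov, "Completeness and universal constraints in the correction problem of heuristic classification algorithms," Kibernetika, No. 3, 106-109 (1987).
2. K. V. Rudakov, "Symmetric and functional constraints in the correction problem of heuristic classification algorithms," Kibernetika, No. 4, 73-77 (1987).
3. Yu. I. Zhuravlev, "On an algebraic approach to the solution of recognition or classification problems," Probl. Kibern., No. 33, 5-68 (1978).
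4. D. N. Zorin, "Relationship between homogeneity and independence constraints for classification algorithms," Kibernetika, No. 2, 108-112 (1991).
5. J. F. Hannan and H. Robbins, "Asymptotic solutions of the compound decision problem for two completely specified distributions," Ann. Math. Statist., 26, 37-51 (1955).
6. E. Greenshtein and Y. Ritov, "Asymptotic efficiency of simple decisions for the compound decision problem," arXiv:0802.1319 (2008).
7. Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341 (2024).
8. Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584 (2025, revised 2026).
9. A. Montanari, "Estimating random variables from random sparse observations," Eur. Trans. Telecommun., 19, 385-403 (2008).
10. C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," IEEE Trans. Inform. Theory, 55, 4793-4821 (2009).
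11. J. Radhakrishnan, "An entropy proof of Bregman's theorem," J. Combin. Theory Ser. A, 77, 161-164 (1997).
12. L. Babai, "On the order of uniprimitive permutation groups," Ann. of Math., 113, 553-568 (1981).
13. L. Pyber, "On the orders of doubly transitive permutation groups, elementary estimates," J. Combin. Theory Ser. A, 62, 361-366 (1993).
14. Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," IEEE Trans. Inform. Theory, 56, 2307-2359 (2010).
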